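\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Exact Limits on Mean-Square Regulation of Semi-Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a continuous-time semi-Markov jump linear system (S-MJLS) can be steered to the origin in mean square when control effort is free. The modes are time-invariant, controllable and observed, and all causal square-integrable controls are allowed. Each holding-time density is $t^{\kappa-1}$ times a positive continuous function, as for Weibull, gamma and phase-type laws. We give a finite subspace iteration that decides whether the terminal error can be made arbitrarily small. The holding times enter it only through the integers $\lfloor\kappa/2\rfloor$. For a common $\kappa$, all plants of order $n$ pass this test if and only if $\kappa\ge 2n-2$. When the test fails and no $\kappa$ is an even integer, we find the least error under slow switching. If the holding times are stretched by $1/\eps$, this error is $\exp(-\eps^{-\gamma+o(1)})$, where $\gamma$ is the value of one of finitely many linear programs. For generic single-input plants and a common $\kappa<2n-2$, the exponent is $\kappa/(2n-2-\kappa)$, which is $1/(2n-3)$ for Markov switching. When the densities decay no faster than exponentially, the same test and exponent govern the best mean-square decay rate. It follows that a Markov or pseudo-Markov model of a common holding-time law gives the right exponent for all plants only if its relative degree equals $\kappa$.
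\end{abstract}

\section{Introduction}

Power plants, engines, wind turbines and networked systems switch at random among several operating conditions. A standard model for them is a finite family of linear systems together with an exogenous process that selects the active one. When that process is a Markov chain, quadratic control and mean-square stabilization are described by coupled Riccati equations \cite{Wonham,JiChizeck}. Measured holding times are often far from exponential, which leads to the \emph{semi-Markov jump linear system} (S-MJLS). Stability and stabilization criteria for such systems are given in, e.g., \cite{OguraMartin,Zhang}.

Jafari and Savla \cite{JS} approach optimal control of an S-MJLS by replacing each holding-time law with a phase-type (PH) or matrix-exponential (ME) model. They show that the cost of a controller depends on the entire holding-time density, and that a poor model can change it greatly. This raises a more basic question. What is the best that \emph{any} controller can do, and which features of the holding times decide it?

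Without jumps, a controllable system can be brought to rest in any time. Fast steering, however, forces a large transient \cite{Seidman,SK}. In a single-input system of order $n$, a maneuver of duration $\tau$ may have to amplify the state by $\tau^{-(n-1)}$. A jump during the maneuver hands the amplified state to the next mode, where the same thing can happen again. If the holding-time density behaves like $t^{\kappa-1}$ near zero, such a jump has probability of order $\tau^\kappa$. The outcome of this competition depends on $\kappa$ and on how the directions amplified by one mode are placed relative to the controllability structure of the next.

The closest earlier results concern Markov switching. Fang and Loparo \cite{FangLoparo} use a high-gain estimate to show that controllability of the modes gives almost sure stabilization and stabilization of small moments. Goreac and Martinez \cite{GM} and Goreac, Grosu and Rotenstein \cite{GGR} give invariant-subspace criteria for approximate null-controllability of Markov switch systems. For exponential holding times, our first theorem is a criterion of their kind. Recent structural criteria treat It\^o equations \cite{LuWang} and hidden Markov modes \cite{Guo}. We know of no earlier work that identifies the dependence on $\kappa$, or the size of the limitation when such a criterion fails.

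This paper makes three contributions. All of them assume time-invariant controllable modes, and densities of the form $t^{\kappa-1}$ times a positive continuous function, where $\kappa$ may depend on the transition. First, we compute the subspace of initial states from which the terminal mean-square error can be made arbitrarily small (Theorem~\ref{T1}). Second, for every plant in which some error remains, we find the exponent that governs its size under slow switching (Theorem~\ref{T2}). This result excludes even integer values of $\kappa$, and it appears to be new for Markov switching too. For generic plants whose number of inputs divides the order, both answers are explicit (Theorem~\ref{T3}). Third, we show that these limits depend on a PH or ME model with positive density only through its relative degree, however well the model fits otherwise (Corollary~\ref{C2}).

Our tools have classical sources. Studying performance limits by making control free goes back to \cite{KS}. The chains used below are the impulsive trajectories of almost invariant subspace theory \cite{Willems,HS}. The lower bound combines a dyadic decomposition, as in the trace method of interpolation \cite{LP}, with a monotone iteration of the kind used in nonlinear Perron--Frobenius theory \cite{GG}. The optimality results of \cite{JS} are not used.

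Section~\ref{S2} collects two deterministic lemmas, and Section~\ref{S3} states the problem. Section~\ref{S4} gives the test and Section~\ref{S5} the exponent. Section~\ref{S6} draws the consequences for Markovianization, and Section~\ref{S7} concludes. All proofs are in the Appendix.

\section{Preliminaries and Notations}\label{S2}

The Euclidean norm is $|\cdot|$. For a subspace $K\subset\R^n$, $K^\perp$ is the space of row vectors that vanish on $K$. For $\psi\in C_c^\infty(0,\infty)$ and an integer $l$, $I^l\psi$ is the $l$-fold integral of $\psi$ from $0$ if $l\ge0$, and the $|l|$-th derivative of $\psi$ if $l<0$. The letter $C$ denotes a positive constant that may change from line to line.

In this section, $(A,B)$ is a controllable pair of order $n$.

\begin{defn}
A \emph{maneuver} is an absolutely continuous $z:[0,\infty)\to\R^n$ that satisfies $\dot z-Az\in\im B$ almost everywhere and vanishes for large $t$. A \emph{chain} is a finitely supported sequence $(x_l)_{l\in\mathbb Z}$ in $\R^n$ with
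\begin{equation}\label{chain}
x_l-Ax_{l+1}\in\im B
\end{equation}
for all $l$. Its \emph{head} is $x_0$. A \emph{tail from $k$} is a finitely supported sequence $(x_l)_{l\ge k}$ that satisfies \eqref{chain} for $l\ge k$.
\end{defn}

A chain describes a fast maneuver: $x_l$ is the direction that is scaled by $\tau^{-l}$ when the head is removed in time $\tau$.

\begin{lemma}\label{L1}\leavevmode
\begin{enumerate}[(i)]
\item Every tail extends to a chain by adding at most $n$ nonzero terms. For $k\ge0$, the heads of the chains with $x_l=0$ for $l>k$ form the subspace $\im[B,AB,\ldots,A^kB]$.
\item Let a chain be supported in $[-L,L]$. Let $\Phi$ be smooth, equal to $t^L/L!$ on $[0,1/2]$, and zero on $[1,\infty)$. For $0<\tau\le1$,
\begin{equation}\label{ztau}
z_\tau(t)=\sum_{l=-L}^L\tau^{-l}\,\Phi^{(L+l)}(t/\tau)\,x_l
\end{equation}
is a maneuver with $z_\tau(0)=x_0$ that vanishes for $t\ge\tau$. Its terms with $l\ge1$ vanish outside $[\tau/2,\tau]$.
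\end{enumerate}
\end{lemma}

The next lemma turns the absence of suitable chains into an identity that holds for all maneuvers.

\begin{lemma}\label{L2}
Let $L\ge1$, and let $(K_l)_{l\in\mathbb Z}$ be subspaces with $K_l=\R^n$ for $l\le-L$ and $K_l=K_L$ for $l\ge L$. Suppose that a row vector $c$ annihilates the head of every chain that has $x_l\in K_l$ for all $l$. Then there are $d_l\in K_l^\perp$ with $|d_l|\le C^{1+|l|}$ such that
\begin{equation}\label{identity}
\int_0^\infty\psi\,cz\,dt=\sum_{l>-L}(-1)^l\int_0^\infty(I^l\psi)\,d_lz\,dt
\end{equation}
for every maneuver $z$ and every $\psi\in C_c^\infty(0,\infty)$.
\end{lemma}

\section{Problem Statement}\label{S3}

Consider the system
\begin{equation}\label{plant}
\dot x(t)=A_{r(t)}x(t)+B_{r(t)}u(t),\qquad x(0)=\xi\in\R^n,
\end{equation}
where $r$ is a semi-Markov process on $\{1,\ldots,N\}$ with jump times $0=t_0<t_1<\cdots$. Given the history up to $t_k$ and $r(t_k)=i$, the next jump leads to mode $j$ after a time in $dt$ with probability $p_{ij}f_{ij}(t)\,dt$. Here $[p_{ij}]$ is a stochastic matrix with zero diagonal, and each $f_{ij}$ is a probability density. A pair $(i,j)$ with $p_{ij}>0$ is an \emph{edge}, and $N_i^+=\{j:p_{ij}>0\}$. The family $(A_i,B_i)$ is called the \emph{plant}. The following assumption is in force unless we say otherwise.

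\begin{assumption}\label{A1}
Each pair $(A_i,B_i)$ is controllable. On each edge,
\[
f_{ij}(t)=t^{\kappa_{ij}-1}h_{ij}(t),
\]
where $\kappa_{ij}>0$ and $h_{ij}$ is continuous and positive on $[0,\infty)$.
\end{assumption}

We call $\kappa_{ij}$ the \emph{shape} of the edge. It is the usual shape parameter for Weibull and gamma laws, and it equals $1$ for exponential laws. Upper bounds on decay rates need one more condition.

\begin{assumption}\label{A2}
There are $C,\beta>0$ such that $h_{ij}(t)\ge C^{-1}e^{-\beta t}$ on every edge, for all $t\ge0$.
\end{assumption}

This holds for gamma laws. It also holds for PH laws, whose densities are positive on $(0,\infty)$ and have a unique dominant pole \cite{OC}. It fails for Weibull laws of shape greater than one.

A control is \emph{admissible} if $\E\int_0^t|u|^2ds<\infty$ for all $t$, and if on each interval $[t_k,t_{k+1})$ it is a Borel function of time and of the history of $r$ up to $t_k$. Since $r$ is the only source of randomness, this covers every causal feedback that produces a square-integrable input, linear or not, with or without memory. Define
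\begin{equation}\label{cost}
J(t_{\rm f};i,\xi)=\inf_u\,\E|x(t_{\rm f})|^2,\qquad
J(t_{\rm f})=\max_i\sup_{|\xi|=1}J(t_{\rm f};i,\xi),
\end{equation}
where $r(0)=i$ and $u$ is admissible. The \emph{best decay rate} $\alpha^*$ is the supremum of the numbers $\alpha$ such that, for all $i$ and $\xi$, some admissible control keeps $e^{\alpha t}\E|x(t)|^2$ bounded.

\begin{remark}\label{R1}\leavevmode
\begin{enumerate}[(i)]
\item $J(t_{\rm f};i,\xi)$ is the limit of the optimal quadratic cost with terminal weight $I$, no running state weight, and control weight $\rho I$, as $\rho\downarrow0$. Lower bounds on $J$ therefore apply to every quadratic criterion with a positive definite terminal weight.
\item Controllability of the modes is necessary for $J(t_{\rm f})=0$, because with positive probability no jump occurs before $t_{\rm f}$.
\item Our lower bounds apply in particular to the laws $u=\Gamma(r(t),t)x$ studied in \cite{JS}. The controls that we construct also use the time since the last jump. For exponential holding times, the two classes give the same infimum in \eqref{cost}, by (i) and \cite{Wonham}.
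\end{enumerate}
\end{remark}

\section{A Test for Perfect Regulation}\label{S4}

The term $x_l$ of the maneuver \eqref{ztau} contributes about $\tau^{\kappa_{ij}-2l}$ to the second moment passed on to mode $j$. It is therefore harmful if $2l>\kappa_{ij}$, unless mode $j$ can dispose of it. For a tuple $W=(W_1,\ldots,W_N)$ of subspaces, let $\mathcal T_i(W)$ be the set of heads of the chains of $(A_i,B_i)$ such that
\begin{equation}\label{Kil}
x_l\in K_{i,l}:=\bigcap\{W_j:\ j\in N_i^+,\ \kappa_{ij}<2l\}\qquad\text{for all }l.
\end{equation}
An empty intersection is $\R^n$.

The subspace $\mathcal T_i(W)$ is found by linear algebra. Let $l_0=\lfloor\max_j\kappa_{ij}/2\rfloor$. Starting from $\{0\}$, the increasing recursion $S\mapsto\im B_i+A_i(K_{i,l_0+1}\cap S)$ reaches its limit $S_{l_0}$ in at most $n$ steps. Put
\[
S_l=\im B_i+A_i(K_{i,l+1}\cap S_{l+1}),\qquad l=l_0-1,\ldots,0.
\]
Then $S_l$ consists of the first terms of the tails from $l$ whose later terms satisfy \eqref{Kil}. Hence $\mathcal T_i(W)=S_0$.

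The map $\mathcal T$ preserves inclusions. The sequence
\begin{equation}\label{iter}
W^0=(\{0\},\ldots,\{0\}),\qquad W^{k+1}=\mathcal T(W^k)
\end{equation}
therefore increases to the least fixed point $W^*$ in at most $nN$ steps. We say that the system \emph{passes the test} if $W_i^*=\R^n$ for all $i$.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold.
\begin{enumerate}[(i)]
\item For every $t_{\rm f}>0$, $J(t_{\rm f};i,\xi)=0$ if and only if $\xi\in W_i^*$. In particular, $J(t_{\rm f})=0$ if and only if the system passes the test.
\item If the system passes the test, then $\alpha^*=\infty$.
\item If Assumption~\ref{A2} also holds, there are $C,\alpha>0$ such that every admissible control satisfies
\[
\E|x(t)|^2\ge C^{-1}e^{-\alpha t}\dist(\xi,W^*_{r(0)})^2,\qquad t\ge0.
\]
In this case, $\alpha^*=\infty$ if and only if the system passes the test.
\end{enumerate}
\end{theorem}

\begin{remark}
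The densities enter \eqref{Kil} only through the integers $\lfloor\kappa_{ij}/2\rfloor$. The borderline terms, with $2l=\kappa_{ij}$, are unconstrained. No single duration $\tau$ makes them small, but an average of maneuvers over many durations does.
\end{remark}

\begin{example}
Consider two alternating single-input modes $(A_1,b_1)$ and $(A_2,b_2)$ of order three, with a common shape $\kappa$. Suppose that $b_1\in\spn(b_2,A_2b_2)$ and $b_1\notin\spn b_2$. The last nonzero term of a chain of mode $i$ is a multiple of $b_i$. For $\kappa<2$, it follows that $W^*=(\spn b_1,\spn b_2)$, so the test fails. For $\kappa\ge2$, we get $b_1\in W_2^1$, then $W_1^2=\R^3$, and then $W_2^3=\R^3$. Replacing exponential holding times by two-phase Erlang ones thus removes the limitation completely. $\hfill\square$
\end{example}

\section{The Least Error under Slow Switching}\label{S5}

For $0<\eps<1$, replace each density by
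\[
f^\eps_{ij}(t)=\eps f_{ij}(\eps t)=\eps^{\kappa_{ij}}t^{\kappa_{ij}-1}h_{ij}(\eps t).
\]
Let $J_\eps$ and $\alpha_\eps^*$ denote the resulting least error and best decay rate. The test does not depend on $\eps$. We now find the size of $J_\eps$ when the test fails.

\subsection{Arbitrary Plants with Controllable Modes}

\begin{defn}
A \emph{design} assigns to each mode $i$ a basis $\{v_a\}_{a\in\mathcal A_i}$ of $\R^n$, and to each $v_a$ a chain $(x_l^a)$ of $(A_i,B_i)$ with head $v_a$. The index sets $\mathcal A_i$ are disjoint. For an edge $(i,j)$, $a\in\mathcal A_i$ and $b\in\mathcal A_j$, the \emph{degree} $\ell_{ab}$ is the largest $l$ for which $v_b$ occurs in the expansion of $x_l^a$ in the basis of mode $j$. If there is no such $l$, then $\ell_{ab}=-\infty$.
\end{defn}

Each design defines a linear program in real variables $g,s_a,w_a$:
\begin{equation}\label{LPr}
\begin{aligned}
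\text{maximize}\quad&g\\
\text{subject to}\quad&s_a\ge g,\qquad w_a-w_b\ge s_a(2\ell_{ab}-\kappa_{ij})-\kappa_{ij}.
\end{aligned}
\end{equation}
The second constraint is imposed for every edge $(i,j)$ and all $a\in\mathcal A_i$, $b\in\mathcal A_j$ with $\ell_{ab}$ finite. Let $\gamma$ be the supremum of the values of \eqref{LPr} over all designs. Taking $w_a=0$ and small $s_a$ shows that $\gamma>0$.

The program has a direct interpretation. The direction $v_a$ is removed in time $\tau=\eps^{s_a}$ and carries the weight $\eps^{-w_a}$ in a Lyapunov function. A jump to mode $j$ interrupts the maneuver with probability about $(\eps\tau)^{\kappa_{ij}}$, and leaves a component of size $\tau^{-\ell_{ab}}$ along $v_b$. The constraints say that the expected weighted square does not grow by a power of $1/\eps$. Our main result is that no causal control has a better exponent than these designs.

\begin{theorem}\label{T2}
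Let Assumption~\ref{A1} hold, and suppose that no shape is an even integer. Then $\gamma=\infty$ if and only if the system passes the test. If it fails the test, then for every $t_{\rm f}>0$,
\begin{equation}\label{main}
J_\eps(t_{\rm f})=\exp\big(-\eps^{-\gamma+o(1)}\big),\qquad\eps\to0.
\end{equation}
If it fails the test and Assumption~\ref{A2} holds, then also $\alpha_\eps^*=\eps^{-\gamma+o(1)}$.
\end{theorem}

There are infinitely many designs, but only finitely many programs matter.

\begin{prop}\label{P1}
Let $D=(nN+1)(n+2)$. The number $\gamma$ is unchanged if we allow only chains supported in $[-D-n,D]$ and delete from \eqref{LPr} the constraints with $\ell_{ab}<-D$. Thus $\gamma$ is the value of one of finitely many linear programs. It is rational or infinite when the shapes are rational, and it is computable when the matrices $A_i,B_i$ are rational as well.
\end{prop}

We make no claim that this computation is efficient.

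\subsection{Generic Plants}

Let $B_i\in\R^{n\times m}$, where $n=m\nu$ and $\nu\ge2$ is an integer. Call the plant \emph{transversal} if the square matrices
\[
[B_i,A_iB_i,\ldots,A_i^{\nu-1}B_i]\qquad\text{and}\qquad[B_i,B_j,A_jB_j,\ldots,A_j^{\nu-2}B_j]
\]
are nonsingular for every edge $(i,j)$. Their determinants are nonzero polynomials in the data, so almost every plant of these dimensions is transversal. For a single input, $\nu=n$.

\begin{theorem}\label{T3}
Let Assumption~\ref{A1} hold, and let the plant be transversal.
\begin{enumerate}[(i)]
\item The system passes the test if and only if every directed cycle contains an edge with $\kappa_{ij}\ge2\nu-2$.
\item The number $\gamma$ is the supremum of the $g$ for which there are $s_i\ge g$ and $w_i$ with
\[
w_i-w_j\ge s_i(2\nu-2-\kappa_{ij})-\kappa_{ij}
\]
on every edge. If all shapes are less than $2\nu-2$, then
\[
\gamma=\min_{\text{cycles }\mathcal C}\ \frac{\sum_{(i,j)\in\mathcal C}\kappa_{ij}}{\sum_{(i,j)\in\mathcal C}(2\nu-2-\kappa_{ij})}.
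\]
\item Let all edges have the same shape $\kappa<2\nu-2$, which may be an even integer. For each $t_{\rm f}>0$ and small $\eps$, $\log(1/J_\eps(t_{\rm f}))$ lies between two positive constant multiples of $\eps^{-\kappa/(2\nu-2-\kappa)}$. Under Assumption~\ref{A2}, so does $\alpha_\eps^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
Fix $n\ge2$ and a jump process with densities as in Assumption~\ref{A1}. Every plant of order $n$ with controllable modes passes the test if and only if every directed cycle contains an edge with $\kappa_{ij}\ge2n-2$. Under Assumption~\ref{A2}, this is also the exact condition for every such plant to have $\alpha^*>0$.
\end{corollary}

For example, with $k$-phase Erlang holding times, controllability of the modes guarantees exponential mean-square stabilizability exactly when $k\ge2n-2$.

\section{Consequences for Markovianization}\label{S6}

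A PH or ME model has a rational Laplace transform. If that transform has relative degree $k$, the density is asymptotic to a positive multiple of $t^{k-1}$ at zero. Since $J(t_{\rm f})$ depends only on the densities on $[0,t_{\rm f}]$, our finite-horizon results apply with shape $k$ to any model whose density is positive on $(0,t_{\rm f}]$.

\begin{corollary}\label{C2}
Let all edges share one density of shape $\kappa$ as in Assumption~\ref{A1}. Replace it by a PH or ME model of relative degree $k$ whose density is positive on $(0,t_{\rm f}]$.
\begin{enumerate}[(i)]
\item The model predicts correctly whether $J(t_{\rm f})=0$, for all plants with controllable modes, if and only if $\lfloor k/2\rfloor=\lfloor\kappa/2\rfloor$.
\item If $k\ne\kappa$, the model gives the wrong exponent in \eqref{main} for every transversal single-input plant with $2n-2>\max(k,\kappa)$.
\end{enumerate}
\end{corollary}

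When $\kappa$ is not an integer, no fixed model of finite order therefore has the right exponent for all plants, even if negative transition rates are allowed. A close fit does not ensure a correct test result either. Convolving a PH law with a $(2n-2)$-phase Erlang law of small mean changes it arbitrarily little in total variation, yet makes every plant of order $n$ pass.

\begin{example}
In \cite{JS}, the Weibull density $4t^3e^{-t^4}$ is fitted by a sixth-order ME model of relative degree one. Under the true law, every plant of order at most three with controllable modes has $J(t_{\rm f})=0$. Under the fitted law, generic single-input plants of orders two and three have $J(t_{\rm f})>0$ for short horizons.

The eight modes of the ship engine in \cite{JS} have Weibull shapes $2.5$, $1.4$, $1.2$, $1.0$, $1.8$, $2.2$, $2.0$ and $1.2$. With generic second-order single-input dynamics, Theorem~\ref{T3} gives $J(t_{\rm f})=0$ exactly when every cycle of the load process visits mode $1$, $6$ or $7$. $\hfill\square$
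\end{example}

\begin{example}
Neither positivity of the density nor the tail condition can be dropped from Theorem~\ref{T1}(iii). Let mode~$1$ be $\dot x_1=x_2$, $\dot x_2=u$, and let mode~$2$ be the same system with the coordinates exchanged. This plant is transversal, so it fails the test for $\kappa<2$. For small $\delta>0$, put $\|x\|_1^2=x_1^2+\delta x_2^2$ and $\|x\|_2^2=\delta x_1^2+x_2^2$.

Take the ME density $f(t)=e^{-t}(t-1)^2$ from \cite{JS}. Since $\int_0^1dt/f=\infty$, there is a smooth $\phi\ge0$ supported in $(0,1)$ with $\int\phi=1$ and $\int f\phi^2\le\delta$. In mode~$1$, the maneuver from $(1,0)$ with $z_2=-\phi$ has $\int f\|z\|_2^2\le2\delta$. A short bounded maneuver from $(0,1)$ has $\int f\|z\|_2^2\le\delta^2$. Each jump thus multiplies the expected weighted square by at most $4\delta$, and the state vanishes once a holding time exceeds $1$. Hence $\E|x(t)|^2=O((4\delta)^t)$, and $\alpha^*=\infty$. The interior zero responsible for this cannot occur in a PH density.

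For a Weibull law with $1<\kappa<2$, the controller can simply rest at $(1,0)$. This gives $\int e^{\alpha t}f\|z\|_2^2=\delta\int e^{\alpha t}f$, which is small for any fixed $\alpha$ when $\delta$ is small. Again $\alpha^*=\infty$, although $J(t_{\rm f})>0$ for every $t_{\rm f}$. $\hfill\square$
\end{example}

\section{Conclusion}\label{S7}

Under Assumption~\ref{A1}, perfect regulation of an S-MJLS is decided by a finite subspace test that involves one integer per transition. When the test fails and no shape is an even integer, a linear program gives the exponent of the least error under slow switching. Both depend on the holding times only through their behavior near zero. A PH or ME model intended for high-gain design should therefore be fitted with its relative degree prescribed.

Two questions remain open. One is the exponent for general plants when some shape is an even integer. The other is whether gains that ignore the time since the last jump always attain the same exponent.

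\section*{Appendix}

We repeatedly use the following fact. For fixed subspaces $U_j$,
\begin{equation}\label{distcap}
\dist\Big(x,\bigcap_jU_j\Big)\le C\sum_j\dist(x,U_j),
\end{equation}
because both sides are seminorms with the same kernel.

\medskip
\emph{Proof of Lemma~\ref{L1}}: (i) Choose $G$ so that $A+BG$ is nilpotent, and extend the tail by $x_{l-1}=(A+BG)x_l$. If $x_l=0$ for $l>k$, then by \eqref{chain} the possible values of $x_k$ form $\im B$, those of $x_{k-1}$ form $\im[B,AB]$, and so on.

(ii) We have
\[
\dot z_\tau-Az_\tau=\sum_{l=-L-1}^{L}\tau^{-l-1}\Phi^{(L+l+1)}(t/\tau)\,(x_l-Ax_{l+1})\in\im B.
\]
The other claims follow from the form of $\Phi$ on $[0,1/2]$ and on $[1,\infty)$. $\hfill\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{L2}}: Let $\mathcal X_l$ be the space of tails from $l$ with $x_k\in K_k$ for all $k>l$. We construct row vectors $c_l$, $l\ge-L$, such that
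\begin{equation}\label{inv}
c_lx_l+\mathbf 1_{\{l<0\}}\,cx_0=0\qquad\text{on }\mathcal X_l.
\end{equation}
Testing \eqref{inv} on a tail whose only nonzero term is $x_l\in\im B$ shows that $c_lB=0$.

The choice $c_{-L}=0$ satisfies \eqref{inv}, because every element of $\mathcal X_{-L}$ extends to a chain with $x_k\in K_k$ for all $k$. Suppose that $c_{l-1}$ has been constructed, and consider the functional
\[
\Lambda=c_{l-1}Ax_l+\mathbf 1_{\{l\le0\}}\,cx_0\qquad\text{on }\mathcal X_l.
\]
If $x_l\in K_l$, adding the term $x_{l-1}=Ax_l$ gives an element of $\mathcal X_{l-1}$, so $\Lambda=0$. Hence $\Lambda=d_lx_l$ for some $d_l\in K_l^\perp$. Then
\begin{equation}\label{crec}
c_l=c_{l-1}A-d_l+\mathbf 1_{\{l=0\}}\,c
\end{equation}
satisfies \eqref{inv}. For $l>L$, this step is the same linear problem at every $l$. We can therefore take $d_l$ to be a fixed linear function of $c_{l-1}$, which gives $|c_l|+|d_l|\le C^{1+|l|}$.

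Put $\psi_l=(-1)^lI^l\psi$, so that $\dot\psi_{l+1}=-\psi_l$. Using $c_lB=0$ and \eqref{crec}, we get
\[
\frac{d}{dt}\sum_{l\ge-L}\psi_{l+1}c_lz=\sum_{l>-L}\psi_l(c_{l-1}A-c_l)z=\sum_{l>-L}\psi_ld_lz-\psi\,cz.
\]
The series converge uniformly on bounded intervals, since $|I^l\psi(t)|\le\|\psi\|_{L^1}t^{l-1}/(l-1)!$ for $l\ge1$. The sum on the left vanishes near $0$ and for large $t$. Integration gives \eqref{identity}. $\hfill\blacksquare$

\medskip
The next lemma reduces all our lower bounds to deterministic inequalities.

\begin{lemma}\label{L3}
Let $\bar t=t_{\rm f}+1$ and $\alpha\ge0$. Let $\|\cdot\|_i$ be seminorms with $\|x\|_i\le M|x|$. Suppose that, for each $i$, every maneuver $z$ of mode $i$ that vanishes on $[\bar t,\infty)$ satisfies
\begin{equation}\label{barrier}
\|z(0)\|_i^2\le\sum_{j\in N_i^+}p_{ij}\int_0^\infty e^{\alpha t}f_{ij}(t)\|z(t)\|_j^2\,dt.
\end{equation}
Then every admissible control satisfies
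\[
\|\xi\|_{r(0)}^2\le C M^2e^{\alpha\bar t}\,\E|x(t_{\rm f})|^2,
\]
where $C$ depends only on the plant.
\end{lemma}

\emph{Proof}: Let $k^*$ be the first $k$ with $t_k>t_{\rm f}$. It is finite almost surely. After $t_{\rm f}$, replace the control by the minimum-energy input that would bring $x(t_{\rm f})$ to rest at time $\bar t$ in the current mode. Then $|x(t_{k^*})|^2\le C|x(t_{\rm f})|^2$, and $x(t_{k^*})=0$ if $t_{k^*}\ge\bar t$.

Put $Y_k=e^{\alpha t_k}\|x(t_k)\|_{r(t_k)}^2$. On $\{t_k\le t_{\rm f}\}$, the history up to $t_k$ determines the path that the state will follow if no further jump occurs. This path is almost surely well defined, because the holding times are unbounded. With time measured from $t_k$, it is a maneuver that vanishes on $[\bar t,\infty)$. By \eqref{barrier}, $Y_{\min(k,k^*)}$ is a submartingale. It is dominated by a multiple of $\sup_{t\le t_{\rm f}}|x(t)|^2$, which is integrable by Gronwall's inequality. Hence
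\[
Y_0\le\E Y_{k^*}\le CM^2e^{\alpha\bar t}\,\E|x(t_{\rm f})|^2.
\]
$\hfill\blacksquare$

\begin{lemma}\label{L4}
Let $W_1,\ldots,W_N$ be subspaces, and let $q_{ij}>\kappa_{ij}/2$ be integers. Suppose that a chain of mode $i$ has its head in $W_i$ whenever $x_l\in W_j$ for all $j\in N_i^+$ and $l\ge q_{ij}$. Then, for all large $\alpha$ and every maneuver $z$ of mode $i$,
\[
\dist(z(0),W_i)^2\le C\sum_{j\in N_i^+}\alpha^{\kappa_{ij}-2q_{ij}}\int_0^\infty t^{\kappa_{ij}-1}e^{\alpha t}\dist(z(t),W_j)^2\,dt,
\]
where $C$ does not depend on $\alpha$ or $z$.
\end{lemma}

\emph{Proof}: Apply Lemma~\ref{L2} to $c\in W_i^\perp$ and $K_l=\bigcap\{W_j:j\in N_i^+,\ q_{ij}\le l\}$. Here $d_l=0$ for $l\le0$. Let $\psi\ge0$ have unit mass and support shrinking to $0$. Dominated convergence in \eqref{identity}, together with \eqref{distcap}, gives
\[
|cz(0)|\le\sum_j\sum_{l\ge q_{ij}}C^l\int_0^\infty\frac{t^{l-1}}{(l-1)!}\dist(z(t),W_j)\,dt.
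\]
Apply the Cauchy--Schwarz inequality with weight $t^{\kappa_{ij}-1}e^{\alpha t}$. For $2l>\kappa$,
\[
\int_0^\infty\frac{t^{2l-1-\kappa}e^{-\alpha t}}{((l-1)!)^2}\,dt=\frac{\Gamma(2l-\kappa)}{((l-1)!)^2}\,\alpha^{\kappa-2l}\le C^l\alpha^{\kappa-2l}.
\]
For large $\alpha$, the resulting geometric series in $l$ is at most twice its first term. Squaring and summing over an orthonormal basis of $W_i^\perp$ proves the lemma. $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{T1}}:

\emph{Lower bounds}: Since $\mathcal T(W^*)=W^*$, Lemma~\ref{L4} applies to $W^*$ with $q_{ij}=\lfloor\kappa_{ij}/2\rfloor+1$. The functions $h_{ij}$ are bounded below on $[0,\bar t]$. For large $\alpha$, \eqref{barrier} therefore holds with $\|\cdot\|_i=\dist(\cdot,W_i^*)$. By Lemma~\ref{L3}, $J(t_{\rm f};i,\xi)>0$ for $\xi\notin W_i^*$.

Under Assumption~\ref{A2}, \eqref{barrier} holds with $\alpha+\beta$ in place of $\alpha$, for one $\alpha$ that does not depend on $t_{\rm f}$. This gives the estimate in (iii).

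\emph{Steering from $W^*$}: Let $\xi\in W_i^{k+1}$, and take a chain with head $\xi$ that satisfies \eqref{Kil} for $W^k$. Average the maneuvers \eqref{ztau}:
\[
z=\frac1M\sum_{p=M+1}^{2M}z_{2^{-p}}=\sum_l\phi_l\,x_l.
\]
For $l\le0$, the function $\phi_l$ is bounded uniformly in $M$ and supported in $[0,2^{-M}]$. For $l\ge1$, its $M$ summands have essentially disjoint supports. Thus, for $1\le l\le\kappa_{ij}/2$,
\[
\int f_{ij}\phi_l^2\,dt\le\frac{C}{M^2}\sum_{p=M+1}^{2M}2^{-p(\kappa_{ij}-2l)}\le\frac CM.
\]
All remaining $x_l$ lie in $W_j^k$. Consequently
\begin{equation}\label{small}
\delta_M:=\sum_jp_{ij}\int f_{ij}\dist(z,W_j^k)^2\,dt\to0\qquad\text{as }M\to\infty.
\end{equation}

We prove the following claim by induction on $k$. For every $i$, $\delta>0$ and $\tau\in(0,t_{\rm f}]$, there is an admissible control, linear in $\xi\in W_i^k$, with
\[
\E\sup_{\tau\le t\le t_{\rm f}}|x(t)|^2\le\delta|\xi|^2.
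\]
The case $k=0$ is trivial. For the inductive step, it suffices to treat a basis vector $\xi$ of $W_i^{k+1}$. Follow the maneuver $z$ above, with $2^{-M}\le\tau/2$, until the first jump. If $t_1\ge\tau/2$, the state is zero from time $\tau/2$ on. Otherwise write $z(t_1)=y+e$, where $y$ is the orthogonal projection onto $W^k_{r(t_1)}$. Apply the control given by the inductive hypothesis for $y$, with parameters $\delta'$ and $\tau/2$. By linearity, the part $e$ evolves without input. Hence
\[
\E\sup_{\tau\le t\le t_{\rm f}}|x(t)|^2\le2\delta'\sup_t|z(t)|^2+C\delta_M,
\]
where $C$ depends only on the plant and $t_{\rm f}$. Choose $M$ large using \eqref{small}, and then choose $\delta'$ small. This proves the claim, and with it (i).

\emph{Arbitrary decay rates}: Suppose that the system passes the test. Use the claim with $t_{\rm f}=1$. After time $1$, steer toward rest in unit time as in Lemma~\ref{L3}, and restart the whole procedure at the first jump after time $1$. At the start of round $k\ge0$, the mean square is at most $(C\delta)^k|\xi|^2$, with $C$ independent of $\delta$. The expected supremum of $|x|^2$ and the expected control energy in that round are at most a constant times this amount. If a round lasts longer than $2$, the state is zero from then on. Thus $x(t)\ne0$ is possible only in rounds with $k+1>t/2$, and $\E|x(t)|^2=O((C\delta)^{t/2})$. Since $\delta$ is arbitrary, (ii) follows. $\hfill\blacksquare$

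\medskip
\emph{Proof of Theorem~\ref{T2}}: Constants in this proof do not depend on $\eps$. Let $\kappa_0$ be the smallest shape.

\emph{Step 1: Achievability}. Fix $0<g<\gamma$. Take a design and a feasible point of \eqref{LPr} with value $g'>g$. Multiplying its variables by $g/g'$ gives $s_a\ge g$ and
\begin{equation}\label{slack}
w_a-w_b\ge s_a(2\ell_{ab}-\kappa_{ij})-\kappa_{ij}+\eta,\qquad\eta=(1-g/g')\kappa_0>0.
\end{equation}
In mode $i$, use the norm $\|\sum_ay_av_a\|_i^2=\sum_a\eps^{-w_a}y_a^2$. Let $z^a$ be the maneuver \eqref{ztau} for the chain of $v_a$, with duration $\tau_a=\eps^{s_a}$. Its coordinate along $v_b$ is at most $C\tau_a^{-\ell_{ab}}$ in absolute value. By \eqref{slack},
\[
\int f^\eps_{ij}\|z^a\|_j^2\,dt\le C\sum_{b\in\mathcal A_j}(\eps\tau_a)^{\kappa_{ij}}\tau_a^{-2\ell_{ab}}\eps^{-w_b}\le C\eps^{\eta}\|v_a\|_i^2.
\]
At each $t_k$, expand $x(t_k)=\sum_ay_av_a$ in the basis of the current mode and follow $\sum_ay_az^a$. For small $\eps$, this gives
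\[
\E\|x(t_k)\|_{r(t_k)}^2\le e^{-k}\|\xi\|_{r(0)}^2.
\]
On $[t_k,t_{k+1})$, both $|x|$ and $|u|$ are at most $\eps^{-C}\|x(t_k)\|_{r(t_k)}$, so the control is admissible. The state is zero once a holding time exceeds $T=\eps^g$. Hence $x(t)\ne0$ on $[t_k,t_{k+1})$ requires $k+1>t/T$. Summing over these $k$ gives
\begin{equation}\label{upper}
\E|x(t)|^2\le\eps^{-C}e^{-t/T}|\xi|^2,\qquad t\ge0.
\end{equation}
This step does not use the restriction on the shapes.

\emph{Step 2: An algebraic obstruction}. Suppose that $\gamma<\infty$, and fix $g>\gamma$. Choose $\eta>0$ so small that $\theta g>\gamma$, where $\theta=\kappa_0/(\kappa_0+2\eta)$.

Call $w:\R^n\to[-\infty,\infty)$ a \emph{gauge} if $\{w<\lambda\}$ is a subspace for every real $\lambda$. These subspaces form a finite flag, so there is an \emph{adapted basis} $(e_a)$ with
\[
w\Big(\sum_ay_ae_a\Big)=\max\{w(e_a):y_a\ne0\}.
\]
For a tuple $w=(w_1,\ldots,w_N)$ of gauges, the \emph{price} of a chain of mode $i$ at scale $s$ is
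\[
\max_{j\in N_i^+}\ \max_l\ \big[w_j(x_l)+s(2l-\kappa_{ij})-\kappa_{ij}\big].
\]
Let $\mathcal F_i(w)(x)$ be the infimum of the $\lambda$ such that $x$ lies in the span of the heads of chains that have price less than $\lambda$ at some scale $s\ge g$. The scale may vary from chain to chain.

By Lemma~\ref{L1}(i), $\mathcal F_i(w)$ is a gauge. The map $\mathcal F$ is monotone. It also commutes with pointwise limits of decreasing sequences, because each representation of $x$ involves only finitely many nonzero chain terms.

We claim that there is a tuple of gauges $w$, not identically $-\infty$, with
\begin{equation}\label{super}
\mathcal F(w)\ge w+\eta.
\end{equation}
On nonzero vectors, define
\[
w^0=0,\qquad w^{k+1}=\min\big\{0,\ \max\{\mathcal F(w^k)-\eta,\,-k-1\}\big\}.
\]
These are tuples of gauges, finite on nonzero vectors, and they decrease with $k$. Their limit $w$ satisfies \eqref{super}.

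Suppose that $w\equiv-\infty$. Then some $w^{k+1}$ is negative on a basis in every mode, and hence everywhere. The minimum with $0$ is then inactive, so $\omega=w^k$ satisfies $\mathcal F(\omega)\le\omega+\eta$.

We turn $\omega$ into a design. In mode $i$, each vector $e$ of a basis adapted to $\omega_i$ is a combination of finitely many heads with price less than $\omega_i(e)+2\eta$. Order all these heads by increasing price, and keep each one that is independent of its predecessors. This gives a basis $(v_a)$ with chains $(x_l^a)$, scales $s_a\ge g$ and finite prices $\pi_a$. By construction, the expansion of any $x\ne0$ in the basis of mode $j$ involves only vectors $v_b$ with $\pi_b<\omega_j(x)+2\eta$. Taking $x=x^a_{\ell_{ab}}$ gives
\[
\pi_a-\pi_b\ge s_a(2\ell_{ab}-\kappa_{ij})-\kappa_{ij}-2\eta.
\]
Since $\theta(\kappa_{ij}+2\eta)\le\kappa_{ij}$, the variables $\theta s_a$ and $\theta\pi_a$ are feasible in \eqref{LPr} with value $\theta g>\gamma$. This contradiction proves the claim.

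\emph{Step 3: An inequality for all maneuvers}. Let $w$ be as in the claim. Using a basis adapted to $w_i$, now define the seminorm
\[
\Big\|\sum_ay_ae_a\Big\|_i^2=\sum_a\eps^{-w_i(e_a)}y_a^2,
\]
where terms with $w_i(e_a)=-\infty$ are zero. For all real $\lambda$,
\begin{equation}\label{gaugedist}
\dist(x,\{w_j<\lambda\})^2\le C\eps^\lambda\|x\|_j^2.
\end{equation}
Fix a mode $i$, and write $\kappa_j=\kappa_{ij}$ and $T=\eps^g$. For a maneuver $z$ of mode $i$, put
\[
\mathcal E(z)=\sum_{j\in N_i^+}\eps^{\kappa_j}\int_0^\infty t^{\kappa_j-1}e^{t/T}\|z(t)\|_j^2\,dt.
\]
We prove that, for small $\eps$,
\begin{equation}\label{trace}
\|z(0)\|_i^2\le C\eps^\eta\log^2(1/\eps)\,\mathcal E(z).
\end{equation}

Let $c$ be the coordinate functional of an adapted basis vector with finite value $\mu=w_i(e_a)$, and put $\lambda=\mu+\eta$. The functional $c$ vanishes on $\{w_i<\mu\}$. By \eqref{super}, it vanishes on $\{\mathcal F_i(w)<\lambda\}$. For $s\ge g$, define
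\[
U_{j,l}(s)=\{w_j<\lambda+\kappa_j-s(2l-\kappa_j)\},\qquad K_l(s)=\bigcap_{j\in N_i^+}U_{j,l}(s).
\]
A chain with $x_l\in K_l(s)$ for all $l$ has price less than $\lambda$ at scale $s$, so $c$ annihilates its head.

Since $s\ge g>0$, there is one $L\ge1$ such that, for all $s\ge g$, $U_{j,l}(s)=\R^n$ for $l\le-L$ and $U_{j,l}(s)=\{w_j=-\infty\}$ for $l\ge L$. Only finitely many sequences $(K_l(s))_l$ therefore occur. Lemma~\ref{L2} provides vectors $d_l(s)$, with constants independent of $s$.

No shape is an even integer, so $\sigma=\min_{j,l}|2l-\kappa_j|$ is positive. There is then an $s^*\ge g$ such that, for $s\ge s^*$, $U_{j,l}(s)$ equals $\R^n$ if $2l<\kappa_j$, and $\{w_j=-\infty\}$ if $2l>\kappa_j$. Put $\tau=\eps^s$ and $\chi(\tau)=\min\{1,(\tau/\eps^{s^*})^\sigma\}$. Apply \eqref{distcap} and \eqref{gaugedist} at the index $\min(l,L)$ and the scale $\min(s,s^*)$, omitting the subspaces equal to $\R^n$. This gives
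\begin{equation}\label{dbound}
|d_l(s)x|^2\le C^{1+|l|}\chi(\tau)\sum_j\eps^{\lambda+\kappa_j}\tau^{\kappa_j-2\min(l,L)}\|x\|_j^2.
\end{equation}

Next we decompose $z(0)$ by time scale. Choose a smooth $\rho$ supported in $[1,2]$, with $\int\rho=1$ and $\int t^p\rho\,dt=0$ for $1\le p\le L$. Put $\rho_\tau(t)=\rho(t/\tau)/\tau$ and $\tau_k=2^{-k}T$, and let
\[
\varphi_0=\rho_T,\qquad\varphi_k=\rho_{\tau_k}-\rho_{\tau_{k-1}}\quad(k\ge1).
\]
By continuity, $z(0)=\sum_{k\ge0}\int\varphi_kz\,dt$. For $l>-L$ and $k\ge0$, we have
\begin{equation}\label{kernel}
\int_0^\infty|I^l\varphi_k|^2\,t^{1-\kappa_j}e^{-t/T}\,dt\le C^{1+|l|}\,\tau_k^{2\min(l,L)-\kappa_j}\,T^{2\max(l-L,0)}.
\end{equation}
To check this, first let $k\ge1$. For $l\le L$, the vanishing moments of $\varphi_k$ imply that $I^l\varphi_k$ is supported in $[\tau_k,4\tau_k]$ and bounded by $C\tau_k^{l-1}$. This gives \eqref{kernel}. For $l=L+p$ with $p\ge1$, the function $I^l\varphi_k$ vanishes for $t<\tau_k$ and is bounded by $C\tau_k^Lt^{p-1}/(p-1)!$. Now use $t^{1-\kappa_j}\le\tau_k^{-\kappa_j}t$ for $t\ge\tau_k$, together with $(2p-1)!\le C^p((p-1)!)^2$. For $k=0$, the same two estimates with $0$ in place of $L$ give $C^{1+|l|}T^{2l-\kappa_j}$, which is again \eqref{kernel}.

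Apply \eqref{identity} to $\varphi_k$, using the scale $s$ for which $\eps^s=\tau_k$. The Cauchy--Schwarz inequality, \eqref{dbound} and \eqref{kernel} yield
\[
\Big|\int\varphi_k\,cz\,dt\Big|\le\big(\chi(\tau_k)\,\eps^\lambda\,\mathcal E(z)\big)^{1/2}\sum_{l>-L}C^{1+|l|}T^{\max(l-L,0)}.
\]
The last sum is bounded for small $\eps$. Also $\sum_k\chi(\tau_k)^{1/2}\le C\log(1/\eps)$. Summing over $k$ gives
\[
\eps^{-\mu}|cz(0)|^2\le C\eps^\eta\log^2(1/\eps)\,\mathcal E(z).
\]
Summing over the coordinates proves \eqref{trace}.

\emph{Step 4: Conclusion}. On $(0,\bar t]$ we have $f_{ij}^\eps(t)\ge C^{-1}\eps^{\kappa_{ij}}t^{\kappa_{ij}-1}$. For small $\eps$, \eqref{trace} therefore implies \eqref{barrier} for $f^\eps$, with $\alpha=\eps^{-g}$. Since $w\le0$, the seminorms are bounded uniformly in $\eps$. Since $w\not\equiv-\infty$, some unit vector has seminorm at least $\eps^C$ in some mode. Lemma~\ref{L3} gives
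\begin{equation}\label{lower}
J_\eps(t_{\rm f})\ge\eps^C\exp(-\bar t\,\eps^{-g}).
\end{equation}
Under Assumption~\ref{A2}, \eqref{barrier} holds with $\alpha=\eps^{-g}+\beta$ for all horizons at once. Hence $\alpha_\eps^*\le\eps^{-g}+\beta$.

If $\gamma<\infty$, then \eqref{lower} and Theorem~\ref{T1} show that the test fails. Conversely, suppose that it fails. Lemmas~\ref{L3} and~\ref{L4}, applied to $W^*$ with $\alpha$ a sufficiently large fixed power of $1/\eps$, give $J_\eps(t_{\rm f})\ge\exp(-\eps^{-C})$ for small $\eps$. By \eqref{upper}, $\gamma<\infty$. Finally, let $g\uparrow\gamma$ in Step~1 and $g\downarrow\gamma$ in Steps~2--4. This gives \eqref{main} and the statement on $\alpha^*_\eps$. $\hfill\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{P1}}: Fix the bases of a design and an index $a\in\mathcal A_i$. Write $A=A_i$ and $B=B_i$. Let $K_l$ be the set of vectors whose coordinate along $v_b$ vanishes for every $j\in N_i^+$ and $b\in\mathcal A_j$ with $\ell_{ab}<l$. These subspaces decrease with $l$. A chain has degrees at most $(\ell_{ab})_b$ exactly when $x_l\in K_l$ for all $l$.

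Consider finitely supported one-sided sequences that satisfy \eqref{chain} and $x_k\in K_k$. Let $R_l$ be the set of values of $x_l$ for such sequences indexed by $k\ge l$. Let $Z_l$ be the corresponding set for sequences indexed by $k\le l$. The possible heads form $R_0\cap Z_0$, and
\[
R_l=K_l\cap(\im B+AR_{l+1}),\qquad Z_{l+1}=K_{l+1}\cap A^{-1}(Z_l+\im B),
\]
where $A^{-1}$ denotes preimage. Shifting a sequence by one index shows that $R_{l+1}\subset R_l$ and $Z_{l+1}\subset Z_l$.

Suppose that a block $\{p,\ldots,p+n+1\}$ contains no degree $\ell_{ab}$. Then $K_p=\cdots=K_{p+n+2}$. Across the block, each recursion iterates a fixed map and changes at most $n$ times. Hence $R_p=R_{p+1}$ and $Z_{p+n+1}=Z_{p+n+2}$.

If the block is positive, lower all degrees above it by one. This replaces $R_p$ by $R_{p+1}$, and so leaves $R_0\cap Z_0$ unchanged. If the block is negative, lower all degrees below it by one. This replaces $Z_{p+n+1}$ by $Z_{p+n+2}$, with the same result. In either case, $v_a$ is the head of a chain that obeys the lowered bounds.

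There are at most $nN$ degrees, so each of $[1,D]$ and $[-D,-1]$ contains such a block. By repetition, we can make all degrees at most $D$, and make those below $-D$ arbitrarily negative, without raising any degree. For $g>0$, lowering degrees relaxes \eqref{LPr}. Moreover, a given point with $g>0$ satisfies every constraint whose degree is sufficiently negative. Deleting the constraints with $\ell_{ab}<-D$ therefore does not change $\gamma$. The terms with $l<-D$ then play no role, and can be replaced as in Lemma~\ref{L1}(i).

Finitely many degree patterns remain. Whether some design realizes a given pattern is an existential statement over the reals, which is decidable for rational data by Tarski's theorem. $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{T3}}: Let $V_i=\im[B_i,\ldots,A_i^{\nu-2}B_i]\ne\R^n$. Lemma~\ref{L1}(i) and transversality give two facts.
\begin{enumerate}[(a)]
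\item Every vector is the head of a chain of mode $i$ with $x_l=0$ for $l\ge\nu$.
\item If the head of a chain of mode $i$ is not in $V_i$, its last nonzero term has index at least $\nu-1$. That term lies in $\im B_i$, and hence outside $V_j$ for every $j\in N_i^+$.
\end{enumerate}

(i) Suppose that the edges with $\kappa_{ij}<2\nu-2$ form an acyclic graph. The other edges impose no condition in \eqref{Kil} on the chains in (a). Induction in reverse topological order gives $W_i^*=\R^n$ for all $i$.

Suppose instead that these edges contain a cycle. Put $W_i=V_i$ on the cycle and $W_i=\R^n$ elsewhere. By (b), $\mathcal T(W)\subset W$. Hence $W^*\subset W$, and the test fails.

(ii) Take a design made of the chains in (a). Every solution of the stated inequalities with $g>0$ gives a feasible point of \eqref{LPr}, on setting $s_a=s_i$ and $w_a=w_i$ for $a\in\mathcal A_i$.

Conversely, take any design and a feasible point with $g>0$. In mode $i$, choose $a$ to minimize $w_a$ subject to $v_a\notin V_i$. Put $w_i=w_a$ and $s_i=s_a$. By (b), for each $j\in N_i^+$ there is $b\in\mathcal A_j$ with $v_b\notin V_j$ and $\ell_{ab}\ge\nu-1$. Hence
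\[
w_i-w_j\ge w_a-w_b\ge s_i(2\nu-2-\kappa_{ij})-\kappa_{ij}.
\]
If all shapes are less than $2\nu-2$, the best choice is $s_i=g$. The resulting difference constraints are feasible exactly when their right sides have a nonpositive sum around every cycle. This gives the formula.

(iii) Here $\gamma=\kappa/(2\nu-2-\kappa)$. Repeat Step~1 of the proof of Theorem~\ref{T2} with the chains in (a), Euclidean norms, and a common duration $T=M\eps^\gamma$. Each jump multiplies the mean square by at most
\[
C\eps^\kappa T^{\kappa-2\nu+2}=CM^{\kappa-2\nu+2}.
\]
This is less than $1/e$ for a large constant $M$, so \eqref{upper} holds.

For the converse, (b) allows us to apply Lemma~\ref{L4} with $W_i=V_i$ and $q_{ij}=\nu-1$. For $\alpha=M\eps^{-\gamma}$, its factor is $CM^{\kappa-2\nu+2}\eps^\kappa$. Thus \eqref{barrier} holds for $f^\eps$ when $M$ is large. Under Assumption~\ref{A2}, it holds with $\alpha+\beta$ for all horizons. Lemma~\ref{L3} completes the proof. $\hfill\blacksquare$

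\medskip
\emph{Proof of Corollary~\ref{C1}}: The sufficiency argument for Theorem~\ref{T3}(i) uses only (a), which holds with $\nu=n$ for every controllable pair. Necessity follows by taking a transversal single-input plant.

If the cycle condition holds, then $\alpha^*=\infty$ by Theorem~\ref{T1}(ii). If it fails and Assumption~\ref{A2} holds, a transversal single-input plant has $\alpha^*<\infty$. Replacing each $A_i$ by $A_i+\lambda I$ multiplies the admissible state and input paths by $e^{\lambda t}$, and so lowers $\alpha^*$ by $2\lambda$. For large $\lambda$, this gives a plant with controllable modes and $\alpha^*<0$. $\hfill\blacksquare$

\medskip
\emph{Proof of Corollary~\ref{C2}}: Modify the model density after $t_{\rm f}$, if necessary, so that Assumption~\ref{A1} holds. This changes neither $J(t_{\rm f})$ nor $J_\eps(t_{\rm f})$.

(i) If the two integer parts agree, the two tests coincide. Otherwise let $n-1$ be the larger of them. By Theorem~\ref{T3}(i), a transversal single-input plant of order $n$ passes exactly one of the two tests.

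(ii) By Theorem~\ref{T3}(iii), the two exponents are $k/(2n-2-k)$ and $\kappa/(2n-2-\kappa)$, which differ. $\hfill\blacksquare$

\end{document}
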